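# Oblivious Requential Coding: One File That Every Student Reads at Nearly Its Own Code Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on a teacher's samples can be described in about $R$ bits, where $R$ is their cumulative KL divergence. Requential coding attains this length by building the training set around one particular student. We show that the encoder does not need to know the student.

Given a shared random seed and autoregressive teachers that do not adapt to the student, our encoder samples $T$ documents of $n$ bits and writes one file. Every learner with autoregressive predictions recovers these same documents, with high probability, by reading an average of $(1+\varepsilon)R+O_\varepsilon(Jn\log^7(nT))$ bits of the file. Here $R$ is that learner's own cumulative KL and $J$ is the number of teacher checkpoints. For fixed $\varepsilon$, both sides run in expected polynomial time, counting real arithmetic at unit cost. The leading constant is optimal.

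For a fixed teacher, we also give a single message that serves every learner until its cumulative KL exceeds a budget. This costs an extra factor of order $\log T$, which we prove necessary. The results are asymptotic, and the constants are not practical.

## 1 Introduction

The amount that can be learned from a dataset depends on who is learning. A pretrained network has less to gain from a corpus than an untrained one, and neither gains anything from its sampling noise. Recent measures of learnable information, such as epiplexity [7] and excess description length [6], are therefore defined relative to an observer.

Requential coding, introduced by Qiu et al. [17], turns this idea into a code. A student proposes its own training data, a teacher selects among the proposals, and only the selections are recorded. The sampling noise is supplied by a shared seed, so the code pays only for the divergence between the two models.

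That separation of noise from information holds for one student at a time. The proposals come from the student, so the encoder must reproduce its training run exactly. A different architecture, optimizer or initialization requires a different dataset and a different code. This leaves a basic question open. **Can the noise be separated from the data once, efficiently, for all learners?**

We show that it can. In *oblivious requential coding*, the teacher produces one dataset and one file without seeing any student. Each student later reconstructs the whole dataset from about as many bits as a code tailored to it would use.

| Method | Encoder needs the student | Bits received | Time |
|---|---|---|---|
| Prequential coding [3] | yes | data entropy $+\,R$ | polynomial |
| Requential coding [17] | yes | $R$ + overhead per call | exponential in the KL per call |
| Braverman–Rao sampling [4] | no | $R$ + overhead per call | exponential in the data length per call |
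| This paper | no | $(1+\varepsilon)R+Jn\operatorname{polylog}(nT)$ | polynomial |

The existence of an oblivious code follows from Braverman and Rao. To our knowledge, ours is the first that approaches the KL rate in polynomial time when the divergence per token is polynomially small, as it is under a power-law learning curve.

Section 3 states the main theorem and describes the construction. Section 4 shows that its rate is optimal, and determines the extra cost when all students must receive the same bits.

## 2 Background

Logarithms and divergences are in bits unless we write $\ln$.

**Models and Learners.** A *document* is a string in $\{0,1\}^n$. Larger vocabularies are covered by writing tokens in binary. A *model* is a distribution on documents, accessed by querying the probability of the next bit given a prefix.

Teachers $Q_0,\dots,Q_{T-1}$ generate independent documents $X_t\sim Q_t$. They may have been trained on real data, but they do not depend on the student. The sequence has $J$ *checkpoints* if it consists of $J$ runs of identical models. A single trained teacher has $J=1$.

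A *learner* is any algorithm, possibly randomized, that maps $X_0,\dots,X_{t-1}$ to a model $P_t$. It may update after every document or after every batch. Its *requential length* is

$$R=\mathbb E\sum_{t=0}^{T-1}\mathrm{KL}(Q_t\|P_t).$$

This is the leading term of the code length in [17]. We write $D=nT\ge2$ for the size of the dataset.

**Shared Randomness and Computation.** As in [17], both sides can look up independent random variables by label in a shared seed $\omega$. Teachers and learners are independent of the seed. Each guarantee holds for every fixed learner, with probability taken over the seed and all private coins. We count seed lookups and real arithmetic, including $\exp$ and $\ln$, at unit cost.

**Coding with an Unknown Reference.** Coding against information held only by the receiver goes back to Slepian and Wolf [19] and Wyner and Ziv [20]. Braverman and Rao [4] send a sample of $Q$ to a receiver holding an unknown $P$, using $\mathrm{KL}(Q\|P)$ bits plus lower-order terms. The Poisson matching lemma [13] gives related one-shot bounds.

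These constructions search the sample space. Running them on blocks of $O(\log D)$ bits takes polynomial time, but costs at least a bit per block. The total is then $\Omega(D/\log D)$, even when $R=D^{1-\beta}$. Polar codes [12] handle fixed memoryless Wyner–Ziv problems efficiently, with the joint law known at design time.

**Coupling Token by Token.** Teacher and student can instead sample each token with the same noise [5], after which the student's errors are corrected. The number of errors is governed by total variation. Two nearly fair coins whose biases differ by $\delta$ disagree with probability at least $\delta$, although their KL is $\Theta(\delta^2)$. This approach can therefore require order $\sqrt{DR}$ corrections.

## 3 Oblivious Requential Coding

The decoder has random access to a file with a fixed layout, and is charged for the bits it reads.

**Theorem 1 (One file for every learner).** Fix $\varepsilon\in(0,1)$. There are an encoder and a decoder with the following properties.

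1. Given the seed and a teacher sequence with $J$ checkpoints, the encoder outputs documents $X_0,\dots,X_{T-1}$ and a file of polynomial size. The documents are independent, with exactly the laws $Q_0,\dots,Q_{T-1}$.
2. Given the seed, the file and any learner, the decoder outputs these documents with probability at least $1-1/D$. The expected number of bits it reads is at most
$$(1+\varepsilon)R+O_\varepsilon(Jn\log^7D).$$
3. The encoder makes $D$ queries to the teachers. The decoder runs the learner once and makes at most $D$ queries to models from that run. All other work takes expected time $O_\varepsilon(D^{O(1/\varepsilon)})$.

No smoothness, convergence or bounded likelihood ratio is assumed. Neither side needs to know $R$.

### 3.1 Method

We generate many documents side by side. In one *round*, each document advances by at most one bit. Given the past, the bits of a round are independent under both the teacher and the student's reference models. The decoder recovers each round before starting the next, so the two sides always condition on the same prefixes.

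We also reveal each document bit through many weakly biased copies. This does not increase KL, and it makes every probability close to $1/2$.

Let $\lambda$ be a parameter of order $\log D$. Call a product distribution on $\{0,1\}^m$ *flat* if every coordinate probability is within $1/\lambda$ of $1/2$. The main technical result concerns one round.

**Theorem 2 (One round).** Let $\varepsilon\in(0,1)$, $\lambda\ge\lambda_0(\varepsilon)$ and $m\le e^{\lambda/10}$. There is a sampler that, given a flat $q$ and the seed, outputs $Y\sim q$.

For each integer $k\ge1$, there is a message $M_k(Y,\omega)$ of at most $(1+\varepsilon)k+O_\varepsilon(\lambda^3)$ bits. Given $k$, this message and the seed, a decoder holding any flat $p$ with $\mathrm{KL}(q\|p)\le k$ recovers $Y$ with probability at least $1-e^{-\lambda/2}$. All algorithms take expected time $e^{O(\lambda/\varepsilon)}$.

**A Tree of Short Lists.** Place the coordinates in random order on the leaves of a binary tree. Each node holds a weighted list of candidate strings. A parent combines pairs of candidates from its children and thins them using the seed. The thinning is unbiased, and it responds smoothly to changes in log weight over a window of width $2\lambda$. The teacher samples $Y$ from the list at the root.

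**Matching the Rate.** Consider a subtree on which the divergence is $x=O(\lambda/\varepsilon)$ nats. The student underweights the teacher's string by a factor of about $e^{x\pm\sqrt x}$. A shift of $x$ can be much wider than the window, so simply repeating the teacher's computation would lose that string.

The student therefore scales up all its leaf weights, by a total factor of $e^x$. The remaining shift, of order $\sqrt x$, is small compared with the window, and the teacher's string almost always survives. The scaling increases the expected list size by exactly $e^x$. A hash of $x+O(\lambda)$ nats then identifies the string, which gives the leading constant one. The rare losses are repaired with hashes of smaller subtrees.

**Code Length.** For each round, the file holds a short sketch of $q$ and the messages $M_k$ for all budgets. The student estimates its divergence from the sketch and reads one message. The sample $Y$ is the same for every $k$, so all students stay on the same dataset.

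To limit the number of rounds, we group the documents of each checkpoint into epochs that grow by a factor of about $1+\varepsilon$. Each epoch is decoded using the learner's models from the previous one.

**Origins of the Ingredients.** Poisson thinning comes from functional representations [14, 13]. Merging weighted lists on a tree resembles divide-and-conquer sequential Monte Carlo [15]. Smooth windows appear in work on parallel repetition and rounding [18, 11], and our change of measure is a spine argument in the sense of [16]. Weakly biased copies are used in protocol compression [2]. Erasure coding of a hierarchy of hashes is taken from file synchronization [10].

## 4 Understanding Learnable Information through a Common Dataset

### 4.1 Not Knowing the Student Costs Nothing to Leading Order

Theorem 1 makes requential lengths comparable as compressed sizes of a single object. Given the seed, the same string $X_0,\dots,X_{T-1}$ has a description of about $R$ bits for each learner.

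For example, suppose a learner's expected KL from a fixed teacher decays as $t^{-\beta}$ with $0<\beta<1$. It then obtains all $T$ documents from $O(T^{1-\beta})+n\operatorname{polylog}D$ bits, whatever their entropy. Given the seed and the decoder's coins, the bits read form a prefix-free code for the resulting model, as the generalization bounds in [17] require.

A standard mutual information argument shows that the leading term cannot be improved in general, even by an encoder that knows the student.

**Proposition 3.** Draw a teacher $Q$ from a prior with finite support, and consider any scheme whose $T$ documents are i.i.d. from $Q$. Suppose the decoder learns about $Q$ only through the bits it reads, and recovers the documents with probability at least $1-1/D$. Then it reads at least $R_{\rm Bayes}-2$ bits on average, where $R_{\rm Bayes}$ is the prior-averaged requential length of the Bayesian learner.

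### 4.2 A Single Broadcast Costs a Logarithmic Factor

In Theorem 1, different students read different parts of the file. Suppose instead that everyone receives the same message. For a fixed teacher $Q$ and a budget $K\ge1$, let

$$\tau=\max\Big\{t\le T:\ \sum_{s<t}\mathrm{KL}(Q\|P_s)\le K\Big\}.$$

The message *serves* a learner if its decoder outputs $X_0,\dots,X_{\tau-1}$ correctly. Better learners thus obtain more data from the same bits.

**Theorem 4 (One message for every learner).**

1. For every fixed teacher, there is a message of $O\big((K+n\log^6D)\log(2T)\big)$ bits that serves each learner with probability at least $1-1/D$. The documents are i.i.d. from $Q$, and both sides run in expected polynomial time.
2. Let $K\ge10$ and $T\ge2K$ be integers. For some $n=O(\log T)$, every fixed-length scheme with i.i.d. documents that serves each learner of each teacher with probability at least $0.9$ needs $\frac K6\lfloor\log(T/K)\rfloor$ bits. This holds regardless of running time.

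The two bounds agree up to a constant when $n\log^6D\le K\le\sqrt T$.

## 5 Discussion

Requential coding removes data entropy from a model's description by letting the student generate its own data. Our results show that the same saving is available in polynomial time when the data are fixed before the student is chosen. The encoder no longer has to train the student or stay synchronized with it.

There are three main limitations. First, the polynomial and polylogarithmic overheads are large, and we claim no improvement at the experimental scales of [17]. Second, the additive term is paid for each checkpoint, so it is negligible only when the average checkpoint contributes much more than $n\log^7D$ bits of divergence. Third, the teacher cannot react to the student. This permits the teacher smoothing of [17] but excludes its iso-loss projection. Finding a practical version, and removing the dependence on $J$, remain open.

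## References

1. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
2. B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.
3. L. Blier, Y. Ollivier. The description length of deep learning models. *NeurIPS*, 2018.
4. M. Braverman, A. Rao. Information equals amortized communication. arXiv:1106.3595, 2011.
5. M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.
6. E. Donoway, H. Joren, F. Roger, J. Leike. Excess description length of learning generalizable predictors. arXiv:2601.04728, 2026.
7. M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, A. G. Wilson. From entropy to epiplexity. arXiv:2601.03220, 2026.
8. C. Heegard, T. Berger. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.
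9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
10. U. Irmak, S. Mihaylov, T. Suel. Improved single-round protocols for remote file synchronization. *INFOCOM*, 2005.
11. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
12. S. B. Korada, R. Urbanke. Polar codes are optimal for lossy source coding. *IEEE Trans. Inf. Theory*, 2010.
13. C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
14. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
15. F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Stat.*, 2017.
16. R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
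17. S. Qiu, M. Finzi, Y. Zheng, K. Zhang, A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.
18. R. Raz. A counterexample to strong parallel repetition. *FOCS*, 2008.
19. D. Slepian, J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
20. A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

## Appendix Outline

Appendix A proves Theorem 2. Appendix B assembles rounds into datasets, proving Theorem 1 and the first part of Theorem 4. Appendix C proves the lower bounds.

Throughout, $C$ denotes a constant that depends only on $\varepsilon$ and may change between occurrences. We take $\lambda_0(\varepsilon)$ sufficiently large. Constants in $O(\varepsilon)$ are absolute.

## A Coding One Round

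Pad the coordinates with fair coins until $m$ is a power of two, so that $m\le2e^{\lambda/10}$. Assign them to the leaves of a complete binary tree by a shared uniform permutation. The tree has at most $\lambda$ levels. We identify a node $u$ with its set of coordinates, and write $u',u''$ for its children.

Let $\kappa_i$ be the divergence of coordinate $i$ in nats, and let $\kappa=\sum_i\kappa_i$. As a function of $q_i$, this divergence has second derivative $1/(q_i(1-q_i))$. Taylor's theorem gives

$$2(q_i-p_i)^2\le\kappa_i\le\frac{2(q_i-p_i)^2}{1-4\lambda^{-2}}\le\frac9{\lambda^2}.\tag{1}$$

### A.1 The Sampler

Set $w=2\lambda$ and define

$$g(s)=630\,w^{-9}(s-w)^4(2w-s)^4\,\mathbf 1_{[w,2w]}(s),\qquad \varphi(t)=\frac{g(\ln t)}t\quad(t>0).$$

Both are probability densities, and $\varphi\le e^{-w}$.

An *atom* at a leaf is a bit. An atom at an internal node is a triple $(a',a'',j)$, where $a',a''$ are atoms at its children and $j\ge1$. It spells the concatenation of the strings spelled by $a'$ and $a''$.

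For every label $(u,a',a'')$, the seed supplies an independent unit-rate Poisson process $E_1<E_2<\cdots$. Given weights on the leaf atoms, define

$$W(a',a'',j)=\varphi\!\left(\frac{E_j}{W(a')W(a'')}\right),\tag{2}$$

with weight zero if the denominator vanishes. The logarithm of the argument in (2) is the atom's *position*. The *list* at $u$ consists of its atoms of positive weight, and $Z_u$ is their total weight. Lists are computed from the leaves upward, using only points with $E_j\le e^{2w}W(a')W(a'')$.

The teacher uses leaf weights $q_i(0),q_i(1)$. Let $Z$ be the total weight at the root. The teacher chooses a root atom with probability $W/Z$ and outputs its string $Y$. If $Z=0$, it outputs an independent sample of $q$.

**Lemma 5.**

1. If the two weights at each leaf $i$ sum to $z_i\ge1$, then $\mathbb EZ_u=\prod_{i\in u}z_i$. The expected list size at $u$ is at most $e^{2w}\prod_{i\in u}z_i$.
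2. The teacher's output has law $q$.
3. For the teacher's weights, $\mathbb E|Z-1|\le\sqrt{2m}\,e^{-\lambda}$.
4. Define a probability measure on seeds and root atoms by $\mathbb P^*(d\omega,a)=\mathbb P(d\omega)W(a)$, using the teacher's weights. Under $\mathbb P^*$ the permutation is uniform. Given the permutation, the bits $Y_i\sim q_i$ of $a$ and the positions $s_u\sim g$ of its constituent atoms are all independent.

*Proof.* Condition on the permutation. Given the children's lists, the arguments in (2) form a Poisson process of rate $Z_{u'}Z_{u''}$. Each point is marked by a pair $(a',a'')$. The marks are i.i.d., independent of the points, with probabilities proportional to $W(a')W(a'')$. Part 1 follows from $\int\varphi=1$ and the independence of the two subtrees.

For part 2, let $\nu_u$ be the normalized distribution on strings at $u$. We claim that $\mathbb E[\nu_u\mid Z_u]=\bigotimes_{i\in u}q_i$ on $\{Z_u>0\}$. This is clear at the leaves. At an internal node, averaging $\nu_u$ over the marks gives $\nu_{u'}\otimes\nu_{u''}$. The variable $Z_u$ is a function of the unmarked points, whose law depends on the children only through $Z_{u'}Z_{u''}$. The claim follows by induction and independence.

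For part 3, the Poisson variance formula gives

$$\mathbb EZ_u^2=\mathbb EZ_{u'}^2\,\mathbb EZ_{u''}^2+\int\varphi^2,\qquad\int\varphi^2\le e^{-w}.$$

By induction, $\mathbb EZ_u^2\le(1+e^{-w})^{|u|-1}$. Hence $\operatorname{Var}Z\le2me^{-w}$.

For part 4, let $x=W(a')W(a'')>0$. For any nonnegative $F$, substituting $t=xe^s$ gives

$$\mathbb E\sum_j\varphi(E_j/x)F\big(\ln(E_j/x)\big)=\int_0^\infty\varphi(t/x)F\big(\ln(t/x)\big)\,dt=x\int g(s)F(s)\,ds.$$

Apply this identity at the root, and then recursively in the two independent subtrees. ∎

The true law of the seed and the chosen atom has density $1/Z$ relative to $\mathbb P^*$ on $\{Z>0\}$. Therefore, for any event $A$,

$$\mathbb P(A\text{ or }Z=0)\le\mathbb P^*(A)+\mathbb E|Z-1|.\tag{3}$$

### A.2 The Message and the Decoder

If $k\ge m$, send $Y$ itself. Otherwise, let $\Lambda=36\lambda/\varepsilon$, and let $b\ge1$ be the smallest power of two with $k/b\le\Lambda$. The $b$ nodes of size $m/b$ are called *blocks*. From now on, we consider only blocks and their descendants. Set

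$$L=\lceil k/b+8\lambda\rceil,\qquad f=\lceil\lambda+k\lambda^{-2.1}\rceil.$$

For each node, the seed supplies an independent uniform $\mathbb F_2$-linear hash $h_u:\{0,1\}^u\to\mathbb F_{2^L}$. Fix distinct nonzero field elements $\alpha_u$. The message $M_k$ contains:

- the hash $h_u(Y_u)$ of every block;
- for each lower level, the $2f$ sums $\sum_u\alpha_u^{\,j}h_u(Y_u)$ over that level, for $0\le j<2f$.

Since $b\le1+2k/\Lambda$, the first part has at most $k+9\lambda b\le(1+\varepsilon/2)k+9\lambda$ bits. Since $L\le C\lambda$, the second has at most $2f\lambda L\le C\lambda^3+\varepsilon k/2$ bits. This is the claimed length.

The decoder runs recursion (2) once for each integer $0\le j\le k\ln2$, using leaf weights $e^{j/m}p_i(0)$ and $e^{j/m}p_i(1)$. Its *candidates* at $u$ are all strings spelled by the resulting lists. By Lemma 5, their expected number is at most

$$m\,e^{4\lambda}\,2^{k/b}.\tag{4}$$

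It then works downward, starting with all blocks *open*. If a candidate at an open node matches that node's hash, the decoder accepts it. Otherwise it opens both children.

On the next level, the strings at all unopened nodes are known, and so are their hashes. If at most $2f$ nodes are open, their hashes follow from the transmitted sums by solving a Vandermonde system. If more are open, the decoder gives up and outputs an arbitrary string. At a leaf, both bits are candidates.

The lists of two siblings are independent, so Lemma 5 also bounds the expected number of pairs examined. The expected time on both sides is $e^{O(\lambda/\varepsilon)}$.

### A.3 The Teacher's String Is Rarely Lost

We first bound the effect of shifting the window.

**Lemma 6.** Let $s\sim g$, $x\in\mathbb R$ and $\rho=g(s+x)/g(s)$. Put $\tilde\rho=\rho$ if $\rho\in[\frac12,2]$, and $\tilde\rho=1$ otherwise. For $0<\theta\le1$,

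$$\mathbb P\big(\rho\notin[\tfrac12,2]\big)\le C|x/w|^5,\qquad\mathbb E\tilde\rho^{\,\pm\theta}\le1+C\theta x^2/w^2.$$

*Proof.* Suppose $s$ is at least $13|x|$ from both ends of the window. Then each of the eight linear factors of $g$ changes by a factor in $[12/13,14/13]$, and so $\rho\in[\frac12,2]$. The remaining values of $s$ have probability at most $C|x/w|^5$.

For the second bound, write $g_x=g(\cdot+x)$ and

$$d=\int(\sqrt g-\sqrt{g_x})^2\le x^2\int\big((\sqrt g)'\big)^2\le Cx^2/w^2.$$

Let $A=\{g>0,\ \frac12\le g_x/g\le2\}$. Outside $A$ we have $|g-g_x|\le6(\sqrt g-\sqrt{g_x})^2$. Hence

$$|\mathbb E\tilde\rho-1|=\Big|\int_A(g_x-g)\Big|=\Big|\int_{A^c}(g_x-g)\Big|\le6d.$$

On $A$ we have $(1-\rho)^2/\rho\le6(1-\sqrt\rho)^2$. The identity $1/\tilde\rho=2-\tilde\rho+(1-\tilde\rho)^2/\tilde\rho$ then gives $\mathbb E\tilde\rho^{-1}\le1+12d$. By Jensen's inequality, $\mathbb E\tilde\rho^{\,\pm\theta}\le(1+12d)^\theta\le1+12\theta d$. ∎

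Assume now that $\kappa\le k\ln2$, and consider the decoder's run with $j=\lfloor\kappa\rfloor$. Put $c=\lfloor\kappa\rfloor/m$ and

$$\mu_u=\sum_{i\in u}(\kappa_i-c),\qquad v_u=\sum_{i\in u}(\kappa_i+c).$$

**Balance.** Over the permutation, $\sum_{i\in u}\kappa_i$ is a sample sum without replacement, with mean $\kappa|u|/m\le\Lambda$. By (1), its terms are at most $9/\lambda^2$, and the corresponding sum with replacement has variance at most $9\Lambda/\lambda^2$.

Expectations of convex functions of a sample sum are no larger without replacement than with it [9, Theorem 4], so Bernstein's inequality applies. The sum is thus within $C$ of its mean, except with probability $2e^{-\lambda}$. Its mean is within $1$ of $c|u|$. Outside an event of probability $4me^{-\lambda}$, every node therefore satisfies

$$|\mu_u|\le C,\qquad v_u\le C\lambda,\qquad\mu_u^2\le Cv_u.\tag{5}$$

The last inequality uses $|\mu_u|\le v_u$. Fix such a permutation and work under $\mathbb P^*$.

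**The Discrepancy.** Set $\theta=\lambda^{-1/2}$ and $B=\lambda^{0.6}$. At a leaf, let

$$\Delta_i=\ln\frac{q_i(Y_i)}{p_i(Y_i)}-c.$$

At an internal node, let $S_u=\Delta_{u'}+\Delta_{u''}$ and $\rho_u=g(s_u+S_u)/g(s_u)$. Call $u$ *bad* if $|S_u|>B$ or $\rho_u\notin[\frac12,2]$, and define

$$\Delta_u=\begin{cases}S_u&\text{if $u$ is bad},\\ S_u-\ln\rho_u&\text{otherwise.}\end{cases}$$

If the subtree of $u$ has no bad node, then the decoder gives the teacher's atom at $u$ exactly $e^{-\Delta_u}$ times the teacher's weight. Indeed, by induction its position for the decoder is $s_u+S_u$, and

$$\varphi(e^{s_u+S_u})/\varphi(e^{s_u})=\rho_ue^{-S_u}.$$

In particular, $Y_u$ is then a candidate.

**Lemma 7.** Every internal node satisfies $\mathbb P^*(u\text{ is bad})\le C\lambda^{-3.2}v_u$.

*Proof.* We show by induction that a node of height $j$ satisfies

$$\mathbb E^*e^{\pm\theta(\Delta_u-\mu_u)}\le\exp\big((8+j/\lambda)\,\theta^2v_u\big).\tag{6}$$

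At a leaf, $\Delta_i-\mu_i$ is centered and bounded by $1$. By flatness and (1), its variance is at most $16(q_i-p_i)^2\le8\kappa_i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives (6).

At height $j\ge1$, put $a=(8+(j-1)/\lambda)\theta^2v_u$. By (5), $a\le9\theta^2v_u\le C$. The children are independent, so $\mathbb E^*e^{\pm\theta(S_u-\mu_u)}\le e^a$. Using (5) again,

$$\mathbb E^*[\cosh(\theta S_u)-1]\le e^a\cosh(\theta\mu_u)-1\le C\theta^2v_u.\tag{7}$$

The constant does not depend on $j$. The position $s_u$ is independent of $S_u$, so Lemma 6 gives

$$\mathbb E^*[e^{\pm\theta\Delta_u}\mid S_u]\le e^{\pm\theta S_u}\Big(1+\frac{C\theta S_u^2}{w^2}\mathbf 1_{|S_u|\le B}\Big).$$

Since $\theta B\ge1$, we have $x^2e^{\theta|x|}\le6B^2(\cosh(\theta x)-1)$ for $|x|\le B$. Combining this with (5) and (7),

$$\mathbb E^*e^{\pm\theta(\Delta_u-\mu_u)}\le e^a+\frac{C\theta B^2}{w^2}\theta^2v_u\le\exp\big(a+C\lambda^{-1.3}\theta^2v_u\big).$$

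For $\lambda\ge\lambda_0$ we have $C\lambda^{-1.3}\le1/\lambda$, which proves (6). Thus (7) holds at every internal node.

Markov's inequality applied to (7) gives

$$\mathbb P^*(|S_u|>B)\le\frac{C\theta^2v_u}{\cosh(\lambda^{0.1})-1}\le\lambda^{-3.2}v_u.$$

Inequality (7) also gives $\mathbb E^*S_u^2\le Cv_u$. By Lemma 6,

$$\mathbb P^*\big(|S_u|\le B,\ \rho_u\notin[\tfrac12,2]\big)\le CB^3w^{-5}\,\mathbb E^*S_u^2\le C\lambda^{-3.2}v_u.$$

Adding the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 2

The law of $Y$, the message length and the running time were established above. It remains to bound the error.

On each level, $\sum_uv_u\le2\kappa\le2k$. By Lemma 7, the expected total number of bad nodes is some $\beta\le Ck\lambda^{-2.2}\le f/e^2$.

On a fixed level, the events that different nodes have a bad node in their subtrees are independent under $\mathbb P^*$. Their probabilities sum to at most $\beta$. The probability that at least $f$ of them occur is at most $\beta^f/f!\le e^{-f}\le e^{-\lambda}$.

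The hashes are independent of $Y$ and of the candidates. By (4), the probability that any wrong candidate at any node has the correct hash is at most

$$2m\cdot me^{4\lambda}2^{k/b}\cdot2^{-L}\le2m^2e^{-\lambda}.$$

Outside these events, every accepted string is correct, and fewer than $2f$ nodes are open on each level below the blocks. The decoder then recovers $Y$. Using (3) to return from $\mathbb P^*$ to the true law, the error probability is at most

$$\big(\sqrt{2m}+4m+\lambda+2m^2\big)e^{-\lambda}\le e^{-\lambda/2}.\qquad∎$$

## B From Rounds to Training Runs

Set $\lambda=\lambda_0+10\ln D$. We may assume $\varepsilon\le1/2$ and prove the bounds with $1+O(\varepsilon)$ in place of $1+\varepsilon$, since $\varepsilon$ can be rescaled.

### B.1 One Batch

**Lemma 8.** Let $Nn\le D$. Given $Q$ and the seed, the encoder can sample $N$ i.i.d. documents from $Q$ and produce the objects below. For reference models $P^1,\dots,P^N$ known only to the decoder, write $\mathcal K=\sum_i\mathrm{KL}(Q\|P^i)$.

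1. A file from which the decoder recovers the documents by reading at most $(1+O(\varepsilon))\mathcal K+Cn\lambda^6$ bits in expectation, and never more than $CNn\lambda^6$ bits.
2. For each $K$, a message of at most $(1+O(\varepsilon))K+Cn\lambda^6$ bits from which it recovers them whenever $\mathcal K\le K$.

In both cases the error probability is at most $D^{-3}$. Each side makes $Nn$ model queries and takes expected time $e^{O(\lambda/\varepsilon)}$.

*Proof.* **Flattening.** Let $r$ be the least odd integer at least $\lambda^3$. Given a document bit, consider $r$ independent copies, each equal to it with probability $\frac12+\frac1\lambda$.

The teacher generates the copies first, each from its conditional law given the document prefix and the earlier copies of the same bit. It then draws the bit from its posterior using private coins. This preserves the law of the document.

The decoder predicts the copies by the same Bayes calculation, starting from $P^i$. Each side needs one model query per document bit, and all predicted probabilities for copies are within $1/\lambda$ of $1/2$. The decoder recovers the bit as the majority of its copies, which errs with probability at most $e^{-2r/\lambda^2}\le e^{-2\lambda}$.

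Each document now consists of $nr$ steps. By the chain rule, the expected conditional divergences over the copies of one bit sum to the divergence between the two laws of those copies. By data processing, this is at most the conditional divergence of the bit. Summing over bits,

$$\mathbb E\sum_{\text{steps of document }i}(\text{conditional KL of the step})\le\mathrm{KL}(Q\|P^i).\tag{8}$$

**Scheduling.** Let $G=\lceil nr/\varepsilon\rceil$. The seed gives each document an independent uniform delay in $\{0,\dots,G-1\}$, after which it takes one step per round. Idle documents contribute a fair coin on both sides. There are at most $G+nr\le(1+\varepsilon)G\le Cn\lambda^3$ rounds.

In each round, the two sides hold flat product distributions $q,p$ on $N$ bits. The encoder samples the round using Theorem 2 and a fresh part of the seed. This sample has law $q$ given the past. The expanded documents are therefore i.i.d. and independent of the delays.

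We first analyze a decoder that is given the correct history before each round. The actual decoder behaves identically until its first error. Let $\mathcal K_j$ be the divergence in round $j$.

**Part 2.** The variable $\mathcal K_j$ is a sum of $N$ independent terms in $[0,1]$. By (8) and the uniform delays, its mean is at most $K/G$. Hence

$$\mathbb Ee^{\varepsilon\mathcal K_j}\le e^{(e^\varepsilon-1)K/G}\le e^{\varepsilon(1+\varepsilon)K/G}.$$

So $\mathcal K_j\le k:=\lceil(1+\varepsilon)K/G+\lambda/\varepsilon\rceil$, except with probability $e^{-\lambda}$. Send $M_k$ for every round. The total length is at most $(1+\varepsilon)^3K+Cn\lambda^6$.

**Part 1.** For each round, store $M_1,\dots,M_N$ and a header. The header contains $d=\lceil12\lambda/\varepsilon^2\rceil$ inner products of the vector $(q_i)$ with shared random sign vectors $\sigma_1,\dots,\sigma_d$. Each is rounded to the nearest integer, so the header has at most $C\lambda^2$ bits.

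We use the following bound of Achlioptas [1]. For fixed $x$, the average $\frac1d\sum_l\langle\sigma_l,x\rangle^2$ lies within a factor $1\pm\varepsilon$ of $\|x\|_2^2$, except with probability $2e^{-d(\varepsilon^2/4-\varepsilon^3/6)}$. For our $d$, this is at most $2e^{-\lambda}$.

The decoder subtracts its own inner products from the header. Let $a$ be the root mean square of the differences plus $1/2$. Outside the exceptional event,

$$\sqrt{1-\varepsilon}\,\|q-p\|_2\le a\le\sqrt{1+\varepsilon}\,\|q-p\|_2+1,$$

where $q-p$ denotes the vector $(q_i-p_i)$. The decoder reads $M_k$ for

$$k=\min\Big\{N,\ 1+\Big\lfloor\frac{2(1+\varepsilon)}{(1-\varepsilon)\ln2}\,a^2\Big\rfloor\Big\}.$$

By (1), $\mathcal K_j\le k\le(1+O(\varepsilon))\mathcal K_j+C$. By (8), $\sum_j\mathbb E\mathcal K_j\le\mathcal K$. These give the claimed expected cost, apart from failures.

**Failures.** A union bound over rounds and majority votes bounds the failure probability in either part by

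$$Cn\lambda^3e^{-\lambda/2}+Nne^{-2\lambda}\le D^{-3}.$$

In part 1, the decoder reads at most $2N+C\lambda^3$ bits per round in all cases. This gives the worst-case bound, and shows that failures add at most $C\lambda^6$ to the expectation. ∎

### B.2 Proof of Theorem 1

Consider one run of identical teachers $Q$. Divide its documents into epochs of sizes

$$N_0=\lceil1/\varepsilon\rceil,\qquad N_j=\lceil(1+\varepsilon)N_{j-1}\rceil\le(1+2\varepsilon)N_{j-1},$$

truncating the last. There are at most $C\lambda$ epochs. Store the first verbatim. Encode each later epoch by part 1 of Lemma 8, with a fresh part of the seed. No step of the encoder involves a learner.

For each document in epoch $j\ge1$, the decoder chooses a uniform index $t$ from epoch $j-1$ and uses $P_t$ as its reference. These models are already available, and they are independent of the current epoch's randomness. After decoding the epoch, it feeds the documents to the learner in order.

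Along the correct history, the expected value of $\mathcal K$ for epoch $j$ is

$$\frac{N_j}{N_{j-1}}\,\mathbb E\sum_{t\in\text{epoch }j-1}\mathrm{KL}(Q\|P_t).$$

Summed over all epochs and checkpoints, this is at most $(1+2\varepsilon)R$. Lemma 8 therefore bounds the expected number of bits read by $(1+O(\varepsilon))R+CJn\lambda^7$.

There are at most $D$ epochs, so some epoch fails with probability at most $D^{-2}$. The decoder never reads more than $CD\lambda^6$ bits, so failures are absorbed in the additive term. The query and time bounds follow from Lemma 8. ∎

### B.3 Proof of Theorem 4, Part 1

Fix $\varepsilon=1/2$ and send $X_0$ verbatim. For $N=1,2,4,\dots$, encode $X_N,\dots,X_{2N-1}$ by part 2 of Lemma 8 with budget $K$, truncating at $T$. The decoder uses $P_0,\dots,P_{N-1}$ as references.

The event $\{N\le\tau\}$ is determined by the earlier documents and the learner's coins. On this event, $\mathcal K\le K$. By a union bound, all epochs with $N\le\tau$ are decoded correctly with probability at least $1-1/D$. Together with $X_0$, they contain $X_0,\dots,X_{\tau-1}$. There are $O(\log(2T))$ epochs, each costing $O(K+n\log^6D)$ bits. ∎

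## C Lower Bounds

**Proof of Proposition 3.** Include the decoder's coins in $\omega$. Let $V$ be the string of bits it reads, $X$ the dataset and $\hat X$ its output. Given $\omega$, the possible values of $V$ are prefix-free. Since $\omega$ is independent of $Q$,

$$\mathbb E|V|\ge H(V\mid\omega)\ge I(Q;V,\omega)\ge I(Q;\hat X)\ge I(Q;X)-H(X\mid\hat X).$$

Fano's inequality gives $H(X\mid\hat X)\le1+D\cdot\frac1D=2$. The quantity $I(Q;X)$ is the expected divergence of $Q^{\otimes T}$ from the Bayesian mixture, which equals $R_{\rm Bayes}$ by the chain rule. ∎

**Proof of Theorem 4, Part 2.** We use receivers with nested side information, as in Heegard and Berger [8]. Let $\ell=\lfloor\log(T/K)\rfloor$, and draw independent uniform strings $z_1,\dots,z_\ell\in\{0,1\}^K$.

The teacher outputs $(j,i,z_{j,i})$ with probability $2^{-j}/K$, for $1\le j\le\ell$ and $1\le i\le K$. With the remaining probability it outputs a blank document. This needs $n=O(\log T)$ bits.

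Learner $j$ knows $z_1,\dots,z_{j-1}$ and the law of the indices. It predicts a fair coin for every other value bit and never updates. Its divergence is at most $2^{1-j}$ per document, so its stopping time satisfies $\tau\ge t_j:=K2^{j-1}$.

A given pair $(j,i)$ is absent from the first $t_j$ documents with probability at most $e^{-1/2}<0.61$. Hence

$$H(z_j\mid X_0,\dots,X_{t_j-1})\le0.61K.$$

Let $M$ be the message, and again include the decoder's coins in $\omega$. From $(M,\omega,z_{<j})$, the decoder reconstructs these documents except with probability $0.1$. Conditioning on whether it fails,

$$H(z_j\mid M,\omega,z_{<j})\le1+0.1K+0.61K.$$

For $K\ge10$, it follows that $I(z_j;M\mid\omega,z_{<j})\ge0.29K-1\ge K/6$. The chain rule now gives

$$|M|\ge I(z_1,\dots,z_\ell;M\mid\omega)\ge\frac{K\ell}6.\qquad∎$$
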